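\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\calV}{\mathcal V}
\newcommand{\calO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Reg}{\operatorname{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Learning under General Utility Functions:\\ Polylogarithmic Regret in Almost Every Environment}
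\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who maximizes the expected utility of her total reward in a Markov decision process must keep track of the reward collected so far. This extra state is continuous, and where the best action switches, two actions are arbitrarily close in value. There is then no positive suboptimality gap. The known guarantees for general utilities, starting with those of Wu and Xu, are of order $\sqrt K$ for the regret over $K$ episodes and $\epsilon^{-2}$ for the number of simulator calls.

We show that these rates are exceptional. Take any locally bi-Lipschitz increasing utility and any tabular model, and add an offset to each reward. For Lebesgue-almost every vector of offsets, our algorithm has regret $\calO(\log^3K)$, and with a simulator it needs $\tilde\calO(1/\epsilon)$ samples to be $\epsilon$-optimal from every initial state. The constants depend on the environment, but no gap, margin or density condition is assumed. The same algorithm is nearly minimax optimal. For every nondecreasing utility $U$, continuous or not, and arbitrary reward laws, its regret is $\tilde\calO\big(D(HSA)^{\frac{1+\alpha}{2+\alpha}}K^{\frac1{2+\alpha}}\big)$, with no lower-order term. Here $D=U(H)-U(0)$, $H$ is the horizon, $S$ and $A$ count the states and actions, and $\alpha\ge0$ is an unknown margin exponent, with $\alpha=0$ imposing no restriction. We prove a matching lower bound for every $U$ and every $\alpha$.
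\end{abstract}

\section{Introduction}

Most of the theory of reinforcement learning (RL) concerns the expected total reward. An investor or a patient also cares about how that total is distributed, and the classical way to express this is to maximize $\E[U(r_1+\dots+r_H)]$ for a utility function $U$. Dynamic programming still applies once the cumulative reward $y$ is added to the state.

Wu and Xu \cite{WX} studied learning in this model for an increasing $\kappa$-Lipschitz utility. With a simulator, they find an $\epsilon$-optimal policy from $\tilde\calO(H^7SA\kappa^2/\epsilon^2)$ samples. Without one, they assume that the rewards have $\lambda$-Lipschitz densities bounded by $\eta$, and bound the regret over $T=HK$ steps by
\begin{equation}\label{eq:WX}
\tilde\calO\Big(\sqrt{H^4S^2AT\kappa(\lambda+\eta)}+\sqrt{H^3SAT\kappa^2}\Big).
\end{equation}
Their lower bound is $\Omega(\underline\kappa\sqrt{HSAT})$ when $U'\ge\underline\kappa$.

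In risk-neutral RL, square-root regret is only a worst case. A fixed finite model has a smallest positive gap, and this gives logarithmic regret. Under a general utility that argument fails, because an agent who becomes bolder as she becomes richer passes through a point of indifference. We ask whether square-root regret is then the typical behavior, and show that it is not.

\paragraph{Our Work and Contributions.}
We give one online algorithm, whose only inputs besides the dimensions are $U$, $K$ and a failure probability $p$. Let $D=U(H)-U(0)$ and $\iota=\log(8HSAK/p)$.

Our main result is that its regret is $\calO(\iota^3)$ \emph{in almost every environment} (Corollary \ref{cor:ae}). The transitions and the shapes of the reward laws are arbitrary. Only a null set of reward offsets is excluded. The utility is required to be bi-Lipschitz on compact subsets of $(0,H)$, which includes the power utilities $y^\gamma$ with $0<\gamma<1$. In the same environments, $\tilde\calO(1/\epsilon)$ simulator calls suffice (Theorem \ref{thm:sim}). The constants in these two statements depend on the environment and are not explicit. For random offsets and bounded densities we also give a $\tilde\calO(K^{1/3})$ bound whose constant is an explicit polynomial (Corollary \ref{cor:smooth}).

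These fast rates cost at most logarithmic factors in the worst case. For every nondecreasing $U$ and all reward laws, Theorem \ref{thm:regret} bounds the regret in terms of the probability of near-ties. In particular the regret is always $\calO(D\sqrt{HSAK\iota^3})$. For Lipschitz $U$ this is $\tilde\calO(\kappa\sqrt{H^2SAT})$, which removes the first term of \eqref{eq:WX}, a factor $\sqrt H$ from the second, and the density assumption. Theorem \ref{thm:lower} shows that the rate is optimal up to logarithms for each utility and each margin exponent.

The proof has two new parts. The first is a bound on the loss in one episode in which the leading estimation error is paid only on trajectories that contain a mistake, and all other errors are of second order (Lemma \ref{lem:episode}). The second is geometric (Theorem \ref{thm:generic}). For each state-action path we find a direction in the space of offsets along which all decisions on the path improve together. Almost-everywhere differentiability of monotone functions then shows that near-ties are rare, and that each path is either used by every optimal policy or bounded away from optimality.

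\paragraph{Related Work.}
Risk-sensitive Markov decision processes (MDPs) go back to Howard and Matheson \cite{HM}. The enlarged state space comes from Kreps \cite{Kreps} and B\"auerle and Rieder \cite{BR}. For Lipschitz objectives and known costs, Ch\'avez and Li \cite{CL} have already lowered the simulator bound of \cite{WX} to $\tilde\calO(H^4SA\kappa^2/\epsilon^2)$. The worst-case part of Theorem \ref{thm:sim} only extends that rate to monotone utilities and unknown reward laws. Regret for conditional value at risk is studied in \cite{Bastani,WKS,YChen}. For optimized certainty equivalents, Wang et al.\ \cite{WLKS} obtain a leading term of order $\sqrt{HSAK}$ times the scale of the utility. All these bounds have order $\epsilon^{-2}$ or $\sqrt K$.

Logarithmic regret under a positive gap is known for the mean \cite{SJ,DMMZ,SChen}, for exponential utility \cite{FX}, and for dynamic risk measures \cite{LL}. In those cases the cumulative reward need not be tracked. Margin conditions \cite{MT} replace gaps in contextual bandits \cite{GZ} and offline RL \cite{HKU}, and Duan and Wainwright \cite{DW} derive fast rates from stability conditions. Such conditions are hypotheses in those works, whereas we prove that ours holds almost everywhere. That random instances can be easier is familiar from Bayesian bandits \cite{Lai} and from smoothed analysis \cite{Kannan}.

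We borrow several tools. The monotone bonus is due to Zhang, Ji and Du \cite{ZJD}. Doubling batches and the union bound over their ``profiles'' are due to Zhang, Chen, Lee and Du \cite{ZCLD}, who removed the lower-order terms in risk-neutral RL. Surpluses and stopping at the first mistake come from \cite{SJ,DMMZ}, and total-variance arguments from \cite{AOM,SChen}. Replacing monotone value functions by step functions follows \cite{Halman}. The lower bound adapts \cite{Auer,DMKV}.

Section \ref{sec:setup} describes the model and its generic structure. Sections \ref{sec:sim} and \ref{sec:online} treat learning with and without a simulator, and Section \ref{sec:lower} gives the lower bound. The results of Section \ref{sec:setup} are proved in the appendix.

\section{Problem Set-up and Preliminary Results}\label{sec:setup}

\subsection{Episodic MDP with a General Utility}

The state and action spaces $\calS,\calA$ have sizes $S$ and $A\ge2$. Let $\calX=[H]\times\calS\times\calA$ and $N=|\calX|=HSA$. For each triple $x=(h,s,a)$, an unknown law $P_x$ on $\calS\times[0,1]$ generates the next state and the reward. These two may be dependent. Along an episode we write $x_h=(h,s_h,a_h)$ and $y_h=r_1+\dots+r_{h-1}$.

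The utility $U:[0,H]\to\mathbb R$ is known and nondecreasing, with $D=U(H)-U(0)>0$. We set $U(y)=U(H)$ for $y>H$. An \emph{environment} $\M$ consists of $(P_x)_{x\in\calX}$ and $U$. In the algorithms and their analysis we normalize $U(0)=0$ and $D=1$, and we restore the scale in the theorems. The letters $C,c$ denote positive absolute constants, and $C_\M$ denotes a finite constant that depends only on $\M$. All three may change from line to line.

\subsection{Enlarged State Space and Gaps}

Let $\calV$ be the class of functions $\calS\times[0,\infty)\to[0,1]$ that are nondecreasing in the second argument. For a function $f$ on $\calS\times[0,\infty)$, let $[P_xf](y)$ and $[\sigma_xf](y)$ be the mean and standard deviation of $f(s',y+r)$ under $(s',r)\sim P_x$. Define
\[
V^*_{H+1}(s,y)=U(y),\qquad Q^*_h(s,y,a)=[P_{h,s,a}V^*_{h+1}](y),\qquad V^*_h(s,y)=\max_aQ^*_h(s,y,a).
\]
By induction, $V_h^*\in\calV$. Put
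\[
\gap_h(s,y,a)=V^*_h(s,y)-Q^*_h(s,y,a),\qquad g_h=\gap_h(s_h,y_h,a_h).
\]
The \emph{total gap} of a trajectory is $G=\sum_hg_h$. Let $V_h^\pi(s,y)$ be the expected final utility of a policy $\pi$ started from $(s,y)$ at step $h$. The policy may be randomized and history-dependent. Telescoping $V^*_t(s_t,y_t)$ gives
\begin{equation}\label{eq:pd}
V_h^*(s,y)-V_h^\pi(s,y)=\E^\pi\Big[\sum_{t\ge h}g_t\,\Big|\,s_h=s,\ y_h=y\Big].
\end{equation}
So any policy that is greedy for $Q^*$ is optimal. We write $\Pi$ for the class of deterministic Borel policies $a_h=\pi_h(s_h,y_h)$, and $\PP^\pi_s$ for the law of an episode started from $(s,0)$.

\begin{definition}[Smallest Gap and Margin Function]
For $x=(h,s,a)$ and $\epsilon>0$, let
\[
\gamma_x=\inf_{0\le y\le h-1}\gap_h(s,y,a),\qquad m(\epsilon)=\sup_{\pi\in\Pi,\ s\in\calS}\PP_s^\pi(0<G<\epsilon).
\]
\end{definition}

\begin{remark}[Near-ties Survive Perturbation]\label{rem:ties}
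Let $S=1$, $H=2$ and $U(y)=\sqrt y$, and let the first reward be uniform on $[0,1/2]$. At the second step one action pays $1/5$, and the other pays $0$ or $1/2$ with equal probability. The first is strictly better at $y=0$ and the second at $y=1/2$. By continuity, $m(\epsilon)>0$ for all $\epsilon>0$. This remains true after any small shift of the rewards. Thus a generic environment need not have a positive gap.
\end{remark}

\subsection{Regular Environments}

A \emph{path} is a sequence $\omega=(x_1,\dots,x_H)$ with $x_h=(h,s_h,a_h)$. It carries a sub-probability measure on reward sequences $r=(r_1,\dots,r_{H-1})$, and an advantage function:
\begin{align*}
\mu_\omega({\rm d}r)&=\prod_{h<H}P_{x_h}(\{s_{h+1}\}\times{\rm d}r_h),\\
\adv_\omega(r)&=\min_{h\in[H]}\Big\{Q_h^*(s_h,y_h,a_h)-\max_{a\ne a_h}Q_h^*(s_h,y_h,a)\Big\}.
\end{align*}
For $\pi\in\Pi$, the law $\PP^\pi_{s_1}$ restricted to the path $\omega$ is $\mu_\omega$ restricted to those $r$ for which $\pi$ chooses $a_1,\dots,a_H$. Note that $\max_hg_h=(-\adv_\omega)^+$.

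\begin{definition}[Regular Environment]
An environment is regular if there are $M<\infty$ and $\gamma>0$ such that every path $\omega$ satisfies:
\begin{enumerate}[label=(R\arabic*)]
\item $\mu_\omega(|\adv_\omega|\le\epsilon)\le M\epsilon$ for all $\epsilon>0$;
\item either $\mu_\omega(\adv_\omega>0)>0$, or $\mu_\omega(\adv_\omega>-\gamma)=0$.
\end{enumerate}
\end{definition}

To say that regularity is typical, fix $\rho\in(0,1)$ and arbitrary base laws $P^0_x$ on $\calS\times[0,1-\rho]$. For $\theta\in(0,\rho)^{\calX}$, let $\M_\theta$ be the environment that draws $(s',\xi)\sim P_x^0$ and pays $r=\xi+\theta_x$. The following assumption is in force only where it is named.

\begin{assumption}\label{ass:U}
For each compact interval $I\subset(0,H)$ there are $0<\underline\kappa\le\kappa<\infty$ such that $\underline\kappa(y'-y)\le U(y')-U(y)\le\kappa(y'-y)$ for all $y\le y'$ in $I$.
\end{assumption}

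\begin{theorem}[Almost Every Environment Is Regular]\label{thm:generic}
Under Assumption \ref{ass:U}, for any base laws, $\M_\theta$ is regular for Lebesgue-almost every $\theta\in(0,\rho)^\calX$.
\end{theorem}

Regularity enters the learning analysis through one inequality. It says that an error paid only on mistaken trajectories can be replaced by its square.

\begin{proposition}\label{prop:self}
In a regular environment, for every $\pi\in\Pi$, every $s\in\calS$ and every nonnegative function $b$ of the path,
\[
\E^\pi_s\big[b(\omega)\one\{G>0\}\big]\le\tfrac12\E^\pi_s[G]+C_\M\,\E_s^\pi\big[b(\omega)^2\big].
\]
\end{proposition}

\subsection{Estimation without a Covering Net}

A \emph{batch} for $x$ is a list of $n$ samples from $P_x$. Define $\hat P_x$ and $\hat\sigma_x$ like $P_x$ and $\sigma_x$, using the empirical law of the batch.

\begin{definition}[Accurate Batch]
A nonempty batch is $u$-accurate for $f:\calS\times[0,\infty)\to[-1,1]$ if, at every $y\ge0$,
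\[
|\hat P_xf-P_xf|\le\max\{\sqrt u\,\hat\sigma_xf,\ u\},\qquad \hat\sigma_xf\le2\sigma_xf+\sqrt u .
\]
\end{definition}

The values of $u$ for which this holds form a closed half-line that contains $2$.\footnote{Events quantified over all $y$ are complements of projections of Borel sets, so they are measurable once the probability space is completed.} Accuracy implies
\begin{equation}\label{eq:acc}
\max\big\{|\hat P_xf-P_xf|,\ \sqrt u\,\hat\sigma_xf\big\}\le2\sqrt u\,\sigma_xf+u .
\end{equation}
Monotonicity in $y$ makes a covering net of the cumulative reward unnecessary.

\begin{proposition}\label{prop:conc}
There is an absolute constant $c_0\ge1$ with the following property. Fix $V,V'\in\calV$ and $t\ge0$. With probability at least $1-e^{-t}$, a batch of $n$ independent samples is $u$-accurate for $V-V'$ with $u=c_0(t+\log(2n))/n$.
\end{proposition}

\section{Algorithm and Finite Sample Analysis with a Simulator}\label{sec:sim}

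\subsection{Value Iteration on Utility Levels}

Our planner discretizes utility values and leaves rewards untouched. Let $1/\delta$ be an integer, and let $\lceil\cdot\rceil_\delta$ round up to a multiple of $\delta$. For $v\in[0,1]^n$, define
\[
\Phi_u(v)=\mean(v)+\max\{\sqrt u\,\sd(v),\ u\},
\]
where $\mean$ and $\sd$ refer to the uniform law on the coordinates.

\begin{algorithm}[h]
\caption{Value Iteration on Utility Levels (VIUL)}\label{alg:plan}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta$, and for each $x\in\calX$ a batch $(s_x^i,r_x^i)_i$ and a number $u(x)>0$.
\State Set $\hat V_{H+1}(s,y)=U(y)$.
\For{$h=H,\dots,1$}
\State For each $x=(h,s,a)$, set $\hat Q_h(s,\cdot,a)=1$ if the batch is empty, and otherwise
\[
\hat Q_h(s,y,a)=\min\Big\{1,\ \Phi_{u(x)}\Big(\big(\lceil\hat V_{h+1}(s_x^i,y+r_x^i)\rceil_\delta\big)_i\Big)\Big\}.
\]
\State Set $\hat V_h(s,y)=\max_a\hat Q_h(s,y,a)$, and let $\hat\pi_h(s,y)$ be the first maximizer.
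\EndFor
\State \textbf{Output:} $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Monotonicity, after \cite{ZJD}]\label{lem:mono}
$\Phi_u$ is nondecreasing in each coordinate. Hence $\hat V_h\in\calV$ for every $h$.
\end{lemma}
\begin{proof}
$\Phi_u$ is the maximum of $\mean+u$ and $\mean+\sqrt u\,\sd$. The first function is increasing. The second attains the maximum only where $\sd(v)\ge\sqrt u$, and there its $i$th partial derivative is $\frac1n\big(1+\sqrt u\,(v_i-\mean(v))/\sd(v)\big)\ge0$. So $\Phi_u$ is continuous with nonnegative one-sided partial derivatives. The last claim follows by backward induction.
\end{proof}

Each $\lceil\hat V_{h+1}(s,\cdot)\rceil_\delta$ is therefore a step function with at most $1/\delta$ jumps. With $n$ samples, $\hat Q_h(s,\cdot,a)$ can jump only at $n/\delta$ shifted copies of these points. Given the half-lines $\{y:U(y)>i\delta\}$, the planner thus uses a number of real arithmetic operations polynomial in $N$, $n$ and $1/\delta$.

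\subsection{Theoretical Analysis}

A simulator returns independent samples from any $P_x$. We draw $n$ samples for each $x$ and run VIUL with $\delta=1/n$ and $u(x)=c_0\iota_1/n$, where $\iota_1=\log(4Nn/p)$ and $p\in(0,1)$.

\begin{theorem}\label{thm:sim}
With probability at least $1-p$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item In every environment, $\max_h\|V_h^*-V_h^{\hat\pi}\|_\infty\le CD\sqrt{H\iota_1/n}$.
\item In a regular environment, $\max_s\big(V_1^*(s,0)-V_1^{\hat\pi}(s,0)\big)\le C_\M\,\iota_1^2/n$.
\end{enumerate}
\end{theorem}

By (a), $\tilde\calO(H^2SAD^2/\epsilon^2)$ samples always give an $\epsilon$-optimal policy for $\epsilon\le D$. By (b) and Theorem \ref{thm:generic}, under Assumption \ref{ass:U} and for almost every $\theta$, it takes only $\tilde\calO(1/\epsilon)$ samples to be $\epsilon$-optimal in $\M_\theta$ from all initial states.

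\subsection{Proof of Theorem \ref{thm:sim}}

The three lemmas below are used again in Section \ref{sec:online}. In them the batches are fixed, and expectations refer to one new trajectory, started from any $(s,y)$ at any step. Sums run over the steps of that trajectory. We write $\E_h$ for conditional expectation given the trajectory up to $(s_h,y_h)$. Put
\[
\sigma_h=[\sigma_{x_h}V^*_{h+1}](y_h),\qquad\Sigma=\sum_h\sigma_h^2 .
\]

\begin{lemma}[Total Variance]\label{lem:var}
Under any $\pi\in\Pi$, we have $\E\Sigma\le3$ and $\PP(\Sigma>6j)\le2^{-j}$ for all integers $j\ge0$.
\end{lemma}
\begin{proof}
Let $v_t=V_t^*(s_t,y_t)\in[0,1]$. Then $\E_tv_{t+1}=v_t-g_t$, so $\sigma_t^2\le\E_tv_{t+1}^2-v_t^2+2g_t$. Summing and using \eqref{eq:pd} gives $\E_h\sum_{t\ge h}\sigma_t^2\le3$ for every $h$.

Let $\tau$ be the first $h$ with $\sum_{t\le h}\sigma_t^2>6j$. This is a stopping time, and $\Sigma>6(j+1)$ requires $\sum_{t\ge\tau}\sigma_t^2>6$. Markov's inequality, conditionally at $\tau$, gives $\PP(\Sigma>6(j+1))\le\frac12\PP(\Sigma>6j)$.
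\end{proof}

We say that a function $w:\calX\to(0,\infty)$ \emph{certifies} a run of VIUL if, for each $x=(h,s,a)$:
\begin{itemize}
\item $\delta\le u(x)\le w(x)$, and $u(x)\ge1$ if the batch is empty;
\item if the batch is nonempty, it is $u(x)$-accurate for $V^*_{h+1}$ and $w(x)$-accurate for $\hat V_{h+1}-V^*_{h+1}$.
\end{itemize}
The algorithm does not know $w$. Along a trajectory of $\hat\pi$, define the surplus $e_h$ and the deviation $\tilde\sigma_h$ by
\[
e_h=\hat V_h(s_h,y_h)-[P_{x_h}\hat V_{h+1}](y_h),\qquad
\tilde\sigma_h=[\sigma_{x_h}(\hat V_{h+1}-V_{h+1}^*)](y_h).
\]

\begin{lemma}[Optimism and Surplus]\label{lem:surplus}
If $w$ certifies the run, then $\hat V_h\ge V_h^*$ for all $h$, and
\[
e_h\le4\sigma_h\sqrt{u(x_h)}+4\tilde\sigma_h\sqrt{w(x_h)}+7w(x_h).
\]
\end{lemma}
\begin{proof}
Suppose $\hat V_{h+1}\ge V_{h+1}^*$. For a nonempty batch, Lemma \ref{lem:mono} and accuracy show that the value of $\Phi_u$ in the algorithm is at least
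\[
\hat P_xV^*_{h+1}+\max\{\sqrt u\,\hat\sigma_xV^*_{h+1},u\}\ge P_xV^*_{h+1}.
\]
Since $Q_h^*\le1$, we get $\hat Q_h\ge Q_h^*$, also for empty batches. Optimism follows by induction.

If the batch of $x=x_h$ is empty, then $e_h\le1\le w(x)$. Otherwise, rounding changes the mean and the standard deviation by at most $\delta\le\min\{u,\sqrt u\}$. Hence, at $y_h$,
\[
e_h\le(\hat P_x-P_x)\hat V_{h+1}+\sqrt u\,\hat\sigma_x\hat V_{h+1}+3u .
\]
Write $\hat V_{h+1}=V^*_{h+1}+(\hat V_{h+1}-V^*_{h+1})$ and use the triangle inequality for $\hat\sigma_x$. Applying \eqref{eq:acc} with $u$ to the first part and with $w\ge u$ to the second gives the claim.
\end{proof}

\begin{lemma}[Loss in One Episode]\label{lem:episode}
Suppose $w$ certifies the run. Under $\hat\pi$, let $B=\sum_hu(x_h)$, $W=\sum_hw(x_h)$ and $B'=\min\{B,1\}$, and put $\ell=\log(2/\delta)$. Then
\begin{align}
\E G&\le4\,\E\big[\sqrt{\Sigma B'}\,\one\{G>0\}\big]+C\,\E[\Sigma B'+W],\label{eq:ep1}\\
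\E G&\le C\,\E\big[\sqrt{\ell B}\,\one\{G>0\}\big]+C\ell\,\E W.\label{eq:ep2}
\end{align}
If the environment is regular and the trajectory starts from $(s,0)$ at step $1$, then also
\begin{equation}\label{eq:ep3}
\E G\le C_\M\,\ell\,\E W .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda_h=(\hat V_h-V_h^*)(s_h,y_h)\in[0,1]$. Then $\Lambda_{H+1}=0$ and
\begin{equation}\label{eq:drift}
\Lambda_h-\E_h\Lambda_{h+1}=e_h-g_h .
\end{equation}
Let $c_1=1/512$. Let $\zeta$ be the first $h$ with $\sum_{t\le h}w(x_t)>c_1$, or $H+1$ if there is none. Since $x_h$ is determined by $(s_h,y_h)$, this is a stopping time. Moreover $\one\{\zeta\le H\}\le W/c_1$. Put $\Gamma=\sum_{h<\zeta}\tilde\sigma_h^2$ and $W'=\min\{W,c_1\}$. By Lemma \ref{lem:surplus} and Cauchy--Schwarz,
\begin{equation}\label{eq:sumE}
\sum_{h<\zeta}e_h^+\le4\sqrt{\Sigma B'}+4\sqrt{\Gamma W'}+7W'.
\end{equation}

\emph{Step 1: bounding $\Gamma$.} Let $Y=\sum_{h<\zeta}e_h^++\one\{\zeta\le H\}$. Summing \eqref{eq:drift} up to $\zeta$ shows that $\Lambda_h\le\E_hY$ on $\{h\le\zeta\}$. We have $\tilde\sigma_h^2=\E_h\Lambda_{h+1}^2-(\E_h\Lambda_{h+1})^2$. Telescoping, and then using $a^2-b^2\le2a(a-b)$ with \eqref{eq:drift}, gives
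\begin{align*}
\E\Gamma&\le\E\Big[\Lambda_\zeta^2+\sum_{h<\zeta}\big(\Lambda_h^2-(\E_h\Lambda_{h+1})^2\big)\Big]
\le\E\Big[\Lambda_\zeta^2+2\sum_{h<\zeta}\Lambda_he_h^+\Big]\\
&\le2\,\E\big[Y\max_h\E_hY\big]\le4\,\E Y^2 .
\end{align*}
The last step uses Cauchy--Schwarz and Doob's $L^2$ inequality. By \eqref{eq:sumE}, $Y^2\le64\Sigma B'+64c_1\Gamma+CW$. Since $256c_1=1/2$, we conclude that
\begin{equation}\label{eq:Gamma}
\E\Gamma\le C\,\E[\Sigma B'+W].
\end{equation}

\emph{Step 2: the first mistake.} Let $\tau$ be the smaller of $\zeta$ and the first $h$ with $g_h>0$. Then $G=\sum_{h\ge\tau}g_h$. By $\Lambda_\tau\ge0$ and \eqref{eq:drift},
\[
\E G\le\E\Big[\Lambda_\tau+\sum_{h\ge\tau}g_h\Big]
=\E\sum_{\tau\le h<\zeta}e_h+\E\Big[\Lambda_\zeta+\sum_{h\ge\zeta}g_h\Big].
\]
The first sum on the right is empty unless $G>0$. By \eqref{eq:pd}, the last expectation is at most $2\PP(\zeta\le H)\le C\,\E W$. Now \eqref{eq:ep1} follows from \eqref{eq:sumE}, the inequality $4\sqrt{\Gamma W'}\le2\Gamma+2W$, and \eqref{eq:Gamma}.

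\emph{Step 3: removing $\Sigma$.} Let $j=\lceil\log_2(2/\delta)\rceil$ and $R=(\Sigma-6j)^+$. Lemma \ref{lem:var} gives $\E R\le12\cdot2^{-j}\le6\delta\le6\,\E W$. Also $\Sigma B'\le6jB+R$ and $\sqrt{\Sigma B'}\le\sqrt{6jB}+R+B$. Since $B\le W$, \eqref{eq:ep1} implies \eqref{eq:ep2}.

Finally, $B$ is a function of the path. Proposition \ref{prop:self} with $b=C\sqrt{\ell B}$ turns \eqref{eq:ep2} into \eqref{eq:ep3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
The function $\hat V_{h+1}\in\calV$ depends only on batches of steps after $h$, so it is independent of the batches of step $h$. Apply Proposition \ref{prop:conc} with $t=\log(2N/p)$ to $V^*_{h+1}$ and, conditionally, to $\hat V_{h+1}-V_{h+1}^*$. With probability at least $1-p$, the function $w=u$ certifies the run. Then $B=W\le c_0H\iota_1/n$.

By \eqref{eq:pd}, \eqref{eq:ep1} and $\E\Sigma\le3$, the loss from any starting point is at most $C(\sqrt{H\iota_1/n}+H\iota_1/n)$. It is also at most $1$, which gives (a). Part (b) follows from \eqref{eq:ep3}.
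\end{proof}

\section{Algorithm and Regret Analysis without a Simulator}\label{sec:online}

The agent now plays $K$ episodes. The initial state $s_1^k$ may depend arbitrarily on the earlier episodes. If she uses the policy $\pi^k$ in episode $k$, then
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k,0)-V_1^{\pi^k}(s_1^k,0)\big).
\]

\subsection{Value Iteration on Utility Levels with Doubling Batches}

For $j\ge0$, \emph{batch $j$ of $x$} consists of the samples from visits $2^j,\dots,2^{j+1}-1$ to $x$. Recall that $\iota=\log(8NK/p)$.

\begin{algorithm}[h]
\caption{VIUL with Doubling Batches}\label{alg:online}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State For each $x$, take its latest complete batch, and let $n_k(x)$ be its size.
\State If $x$ has never been visited, take the empty batch and $n_k(x)=1$.
\State Run VIUL with $\delta=1/K$ and $u_k(x)=2c_0\iota/n_k(x)$, obtaining $\hat V^k$ and $\pi^k$.
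\State Play $\pi^k$ from $(s_1^k,0)$ and store the samples.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:regret}
Let $U$ be nondecreasing, $K\ge1$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm \ref{alg:online} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item In every environment, simultaneously for all $\epsilon\in(0,D]$,
\[
\Reg(K)\le K\epsilon\,m(\epsilon)+C\iota^3\sum_{x\in\calX}\frac{D^2}{\max\{\gamma_x,\epsilon\}} .
\]
\item In a regular environment, $\Reg(K)\le C_\M\,\iota^3$.
\end{enumerate}
\end{theorem}

Part (b) and Theorem \ref{thm:generic} together give our main result.

\begin{corollary}[Polylogarithmic Regret Almost Everywhere]\label{cor:ae}
Let Assumption \ref{ass:U} hold and fix any base laws. For almost every $\theta\in(0,\rho)^\calX$ there is $C_\theta<\infty$ such that, for all $K$ and $p$, Algorithm \ref{alg:online} in $\M_\theta$ satisfies
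\[
\Reg(K)\le C_\theta\log^3(8HSAK/p)
\]
with probability at least $1-p$.
\end{corollary}

For $\alpha\ge0$, let $\Xi_\alpha(U)$ be the class of environments with utility $U$ in which $m(\epsilon)\le(\epsilon/D)^\alpha$ for all $\epsilon\in(0,D]$. The class $\Xi_0(U)$ contains every environment with utility $U$.

\begin{corollary}[Uniform Rates]\label{cor:margin}
In every environment of $\Xi_\alpha(U)$, with probability at least $1-p$,
\[
\Reg(K)\le CD\,(HSA\,\iota^3)^{\frac{1+\alpha}{2+\alpha}}K^{\frac1{2+\alpha}} .
\]
\end{corollary}

\begin{corollary}[Random Offsets]\label{cor:smooth}
Suppose $U(y')-U(y)\ge\underline\kappa(y'-y)$ for $0\le y\le y'\le H$, with $\underline\kappa>0$. Suppose each base reward has a density bounded by $\eta$. If $\theta$ is uniform on $(0,\rho)^\calX$ and $p=1/(2K)$, then
\[
\E_\theta\E[\Reg(K)]\le CD\,HSA\,\iota^2\Big(\frac{\eta HD}{\underline\kappa\rho}\,K\Big)^{1/3}.
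\]
\end{corollary}

If all positive gaps are at least $\gamma_{\min}$, then $m(\gamma_{\min})=0$ and part (a) is an explicit polylogarithmic bound. For linear $U$ it has the form of the bound in \cite{SChen}, without the additive term $SAH^4\max\{S,H\}$, but with more logarithms and no adaptation to variance. By Remark \ref{rem:ties}, Corollary \ref{cor:ae} does not follow from a bound of that kind.

\subsection{Proof of Theorem \ref{thm:regret}}

The function $\hat V^k_{h+1}$ now depends on the samples of step $h$, because these influence the visit counts. We control the effect in aggregate, adapting the profile argument of \cite{ZCLD}.

Let $L=\lfloor\log_2(K+1)\rfloor$, so that only batches $0,\dots,L-1$ can be completed. We draw in advance an independent i.i.d.\ sequence from each $P_x$, and let the $i$th visit to $x$ reveal its $i$th entry. This does not change the law of the interaction. A triple is visited at most once per episode. Therefore
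\begin{equation}\label{eq:visits}
\text{$x$ is visited at most $2^{j+1}$ times while its batch $j$ is in use,}
\end{equation}
and at most once while its batch is empty.

Let $Z_{x,j}(f)$ be the least $z\ge0$ such that batch $j$ of $x$ is $(z/2^j)$-accurate for $f$. If $x=(h,s,a)$ uses batch $j$ in episode $k$, put
\[
z_k(x)=2^{-j}Z_{x,j}\big(\hat V^k_{h+1}-V^*_{h+1}\big)\in[0,2].
\]
If it uses the empty batch, put $z_k(x)=0$. For a given environment, $z_k$ is determined by the episodes before $k$.

\begin{lemma}[Aggregate Accuracy]\label{lem:profile}
With probability at least $1-p/4$, we have $\sum_{k,h}z_k(x_h^k)\le CN\iota^2$.
\end{lemma}
\begin{proof}
A \emph{profile} $J\in\{-1,0,\dots,L-1\}^\calX$ selects a batch for each triple, with $-1$ denoting the empty batch. Let $\hat V^J$ be the output of VIUL on these pre-drawn batches, with the parameters of Algorithm \ref{alg:online}. For fixed $J$, the function $\hat V^J_{h+1}\in\calV$ depends only on samples of steps after $h$.

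The profiles used by the algorithm are coordinatewise nondecreasing in $k$, so they lie on a maximal chain of the product order. A maximal chain has $NL+1$ elements, and there are at most $N^{NL}$ such chains. Fix one, $\mathcal C$, and define for $x=(h,s,a)$ and $0\le j<L$
\[
Y_{x,j}=\max_{J\in\mathcal C}Z_{x,j}\big(\hat V_{h+1}^J-V_{h+1}^*\big).
\]
Let $\ell_0=\log(2K(NL+1))$. Given the samples of steps after $h$, the variables $Y_{x,j}$ of step $h$ depend on disjoint batches, so they are independent. By Proposition \ref{prop:conc} and a union bound over $\mathcal C$, each satisfies $\PP(Y_{x,j}/c_0-\ell_0>t)\le e^{-t}$ for $t\ge0$, conditionally. Hence the conditional mean of $\exp(\frac12(Y_{x,j}/c_0-\ell_0))$ is at most $2$. Integrating out steps $1,2,\dots,H$ in this order gives
\[
\E\exp\Big(\frac12\sum_{x,j}(Y_{x,j}/c_0-\ell_0)\Big)\le2^{NL}.
\]
Use Markov's inequality and a union bound over chains. With probability at least $1-p/4$, every maximal chain satisfies
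\[
\sum_{x,j}Y_{x,j}\le c_0\big(NL\ell_0+2NL\log(2N)+2\log(4/p)\big)\le CN\iota^2 .
\]
For a chain that contains the realized profiles, \eqref{eq:visits} gives $\sum_{k,h}z_k(x_h^k)\le2\sum_{x,j}Y_{x,j}$.
\end{proof}

Let $\E^k$ denote expectation given the earlier episodes and $s_1^k$. Let $d_k(x)$ be the corresponding probability of visiting $x$ in episode $k$. Put $w_k=u_k+z_k$ and $W_k=\sum_hw_k(x_h^k)$.

\begin{lemma}[Good Event]\label{lem:good}
With probability at least $1-p$, the function $w_k$ certifies the run of episode $k$ for every $k$, and
\[
\sum_k\frac{d_k(x)}{n_k(x)}\le C\iota\quad\text{for all }x,\qquad\qquad\sum_k\E^kW_k\le CN\iota^2 .
\]
\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:conc} with $t=\iota$ to the $NL\le NK$ batches. With probability at least $1-p/8$, batch $j$ of each $x=(h,s,a)$ is $(2c_0\iota/2^j)$-accurate for $V^*_{h+1}$. The remaining conditions for certification hold by the definitions of $u_k$ and $z_k$.

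If $X_k\in[0,b]$ is determined by the first $k$ episodes, then $\E^ke^{-X_k/b}\le\exp(-\E^kX_k/(2b))$. So $\exp(\sum_{i\le k}(\frac12\E^iX_i-X_i)/b)$ is a supermartingale. With probability at least $1-p'$,
\begin{equation}\label{eq:mart}
\sum_k\E^kX_k\le2\sum_kX_k+2b\log(1/p').
\end{equation}
First take $X_k=\one\{x\text{ is visited in episode }k\}/n_k(x)$, with $b=1$ and $p'=p/(4N)$. By \eqref{eq:visits}, $\sum_kX_k\le2L+1$. This gives the first bound, and hence $\sum_{k,x}d_k(x)u_k(x)\le CN\iota^2$. Next take $X_k=\sum_hz_k(x_h^k)$, with $b=2H$ and $p'=p/4$. Lemma \ref{lem:profile} then gives the second bound. The failure probabilities add up to less than $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Work on the event of Lemma \ref{lem:good}, and let $G_k$ be the total gap of episode $k$. By \eqref{eq:pd}, $\Reg(K)=\sum_k\E^kG_k$. Lemma \ref{lem:episode} applies to each episode, with $\ell\le\iota$. Summing \eqref{eq:ep3} over $k$ proves (b).

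For (a), write \eqref{eq:ep2} as
\[
\E^kG_k\le\E^k[b_k\one\{G_k>0\}]+C\iota\,\E^kW_k,\qquad b_k^2=C\iota^2\sum_h\frac1{n_k(x_h^k)} .
\]
By the arithmetic-geometric mean inequality,
\[
b_k\one\{G_k>0\}\le\frac{G_k}2+\frac\epsilon2\one\{0<G_k<\epsilon\}+\frac{b_k^2}{2\max\{G_k,\epsilon\}} .
\]
We have $G_k\ge\gamma_x$ for every triple $x$ visited in episode $k$. Therefore
\[
\E^kG_k\le\epsilon\,m(\epsilon)+C\iota^2\sum_x\frac{d_k(x)}{n_k(x)\max\{\gamma_x,\epsilon\}}+C\iota\,\E^kW_k .
\]
Sum over $k$ using Lemma \ref{lem:good}. The last term contributes $CN\iota^3$. It is absorbed by the middle term, because $\max\{\gamma_x,\epsilon\}\le1$ in the normalized scale.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:margin}]
If $K\ge N\iota^3$, take $\epsilon=D(N\iota^3/K)^{1/(2+\alpha)}$ in Theorem \ref{thm:regret}(a). Otherwise use $\Reg(K)\le DK$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
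By induction, $V^*_{h+1}(s,\cdot)$ increases at rate at least $\underline\kappa$ on $[0,h]$. Fix $x=(h,s,a)$ and $y\in[0,h-1]$. Then $Q_h^*(s,y,a)$ increases in $\theta_x$ at rate at least $\underline\kappa$, while $Q_h^*(s,y,a')$ does not depend on $\theta_x$ for $a'\ne a$. So
\[
\PP_\theta\big(0<\gap_h(s,y,a)<\epsilon\big)\le\epsilon/(\underline\kappa\rho).
\]
Let $\nu_1$ be the point mass at $0$. For $h\ge2$, let $\nu_h$ be $\eta$ times Lebesgue measure on $[0,h-1]$. Under every policy the law of $y_h$ is at most $\nu_h$. Hence
\[
m(\epsilon)\le\sum_{h,s,a}\nu_h\{y:0<\gap_h(s,y,a)<\epsilon\}.
\]
Since $\eta\ge1$, the mean of the right side over $\theta$ is at most $N\beta\epsilon/D$, where $\beta=\eta HD/(\underline\kappa\rho)\ge1$. With $\epsilon=Dt$ and $t\le1$, Theorem \ref{thm:regret}(a) bounds the mean regret by $D(1+NK\beta t^2+CN\iota^3/t)$. Take $t=\iota(K\beta)^{-1/3}$. If this exceeds $1$, the bound $DK$ already suffices.
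\end{proof}

\section{Regret Lower Bound}\label{sec:lower}

Corollary \ref{cor:margin} is optimal up to logarithmic factors for each individual utility.

\begin{theorem}\label{thm:lower}
Let $U$ be nondecreasing with $D>0$. Let $S\ge3$, $A\ge2$, $H\ge6$, $\alpha\ge0$ and $K\ge16^\alpha HSA$. For every algorithm, possibly randomized, there is an environment in $\Xi_\alpha(U)$ in which
\[
\E[\Reg(K)]\ge cD\,(HSA)^{\frac{1+\alpha}{2+\alpha}}K^{\frac1{2+\alpha}} .
\]
\end{theorem}

For $\alpha=0$ and $U'\ge\underline\kappa$, this is $\Omega(\underline\kappa\sqrt{H^2SAT})$, a factor $\sqrt H$ above the bound of \cite{WX}. For $\alpha=1$ it shows that a linear margin alone permits regret $K^{1/3}$.

\begin{proof}
\emph{Construction.} One of $[0,H/2]$ and $[H/2,H]$, call it $[y_-,y_+]$, satisfies $D':=U(y_+)-U(y_-)\ge D/2$. Let $r_0=0$ in the first case and $r_0=1$ in the second. Put
\[
H_0=\lfloor H/2\rfloor,\qquad S_0=S-2,\qquad A_0=(H_0-1)(A-1)\ge2,\qquad t=\Big(\frac{S_0A_0}{256K}\Big)^{\frac1{2+\alpha}}.
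\]
Then $N/24\le S_0A_0\le N$ and $t\le1/16$.

There are $S_0$ waiting states and two states $\oplus,\ominus$, which are absorbing from step $2$ on. At step $1$, every state and action leads to each waiting state with probability $t^\alpha/S_0$, and to $\ominus$ otherwise. Label one action $0$. In a waiting state, an \emph{arm} is a pair $(h,a)$ with $2\le h\le H_0$ and $a\ne0$. An arm leads to $\oplus$ with probability $1/2$ and to $\ominus$ otherwise. The exception is one special arm in each waiting state, for which the probability of $\oplus$ is $1/2+2t$. Action $0$ stays in place before step $H_0$, and acts as an ordinary arm at step $H_0$.

All rewards up to step $H_0$ equal $r_0$. Afterwards $\oplus$ and $\ominus$ pay $(y_\pm-H_0r_0)/(H-H_0)\in[0,1]$ per step, so the total reward is $y_+$ or $y_-$.

The total gap is $2tD'\ge tD$ if the episode enters a waiting state and does not use its special arm. Otherwise it is $0$. So $m(\epsilon)=0$ for $\epsilon\le tD$, and $m\le t^\alpha$ everywhere. All these environments therefore lie in $\Xi_\alpha(U)$.

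\emph{Information bound.} Choose the special arms independently and uniformly. Fix a waiting state, and let $\nu$ be the number of episodes that enter it. Condition on the other special arms and on the outcomes of all $K$ first transitions, which fixes $\nu$. Let $T_j$ count the uses of arm $j$ in this state. Let $\E_{(j)}$ refer to the case that $j$ is special, and $\E_{(0)}$ to the case that no arm of this state is special.

The relative entropy of ${\rm Bernoulli}(1/2)$ with respect to ${\rm Bernoulli}(1/2+2t)$ is $-\frac12\log(1-16t^2)\le16t^2$. The chain rule and Pinsker's inequality give
\[
\E_{(j)}T_j\le\E_{(0)}T_j+\nu\sqrt{8t^2\,\E_{(0)}T_j}.
\]
Since $\sum_jT_j\le\nu$ and $A_0\ge2$, averaging over $j$ yields
\[
\frac1{A_0}\sum_j\E_{(j)}[\nu-T_j]\ge\frac\nu2-\nu^{3/2}\sqrt{8t^2/A_0}.
\]
The variable $\nu$ is binomial with mean $\bar\nu=Kt^\alpha/S_0=A_0/(256t^2)\ge1$. Thus $\E\nu^{3/2}\le(\E\nu\,\E\nu^2)^{1/2}\le\bar\nu\sqrt{2\bar\nu}$, and the right side above has mean at least $\bar\nu/4$.

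Sum over the waiting states and use \eqref{eq:pd}. The expected regret, averaged over the special arms, is at least
\[
\frac{S_0\,tD\,\bar\nu}4=\frac{DS_0A_0}{1024\,t}\ge cDN\Big(\frac KN\Big)^{\frac1{2+\alpha}}.
\]
Some choice of special arms attains this average.
\end{proof}

\section{Conclusion}

A general utility removes the positive gap of a finite MDP, but in almost every environment it still allows polylogarithmic regret. One polynomial-time algorithm achieves this, and is also minimax optimal up to logarithms for every monotone utility and every margin exponent. Three questions remain open. We do not know whether the constant in Corollary \ref{cor:ae} is polynomial in $H$, $S$ and $A$ for most offsets, since the direction used to prove Theorem \ref{thm:generic} can have exponential length in $H$. We have not determined the best power of $\log K$. Finally, we do not know how far Assumption \ref{ass:U} can be weakened in that corollary.

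\appendix
\section{Proofs for Section \ref{sec:setup}}

\subsection{Proof of Theorem \ref{thm:generic}}

There are finitely many paths, and $(0,\rho)^\calX$ is a countable union of cubes $\Theta=(\rho',\rho-\rho')^\calX$ with $\rho'>0$. It therefore suffices to fix one path $\omega$ and one cube $\Theta$, and to prove (R1) and (R2) for almost every $\theta\in\Theta$. For $\theta\in\Theta$ all total rewards lie in $[H\rho',H-H\rho']$. Let $\underline\kappa,\kappa$ be the constants of Assumption \ref{ass:U} for this interval.

We use the base rewards $\xi=(\xi_1,\dots,\xi_{H-1})$ as coordinates. Then $\mu_\omega$ becomes a measure $\mu$ that does not depend on $\theta$, and $y_h=\sum_{i<h}(\xi_i+\theta_{x_i})$. Write $Q^\theta_h$ and $\adv(\xi,\theta)$ for the optimal $Q$-function and the advantage of $\omega$ in $\M_\theta$.

\emph{Step 1: a direction that favors the path.} Define $\lambda_H,\dots,\lambda_1>0$ by
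\[
\underline\kappa\lambda_h=1+\kappa\sum_{i>h}\lambda_i .
\]
Let $v\in\mathbb R^\calX$ equal $-\lambda_h$ at each triple $(h,s_h,a)$ with $a\ne a_h$, and $0$ elsewhere. We claim that
\begin{equation}\label{eq:dir}
\adv(\xi,\theta+tv)\ge\adv(\xi,\theta)+t\qquad\text{whenever }t\ge0\text{ and }\theta,\ \theta+tv\in\Theta .
\end{equation}

The offsets on $\omega$ do not move, so $y_1,\dots,y_H$ do not move either. By \eqref{eq:pd}, $Q_h^\theta(s_h,y_h,a)$ is the largest expected utility among continuation rules that begin with $a$. For fixed $\theta$, observing a reward is equivalent to observing its base reward. So the rules can be written as functions of states, actions and base rewards. Under each such rule, the joint law of these variables does not depend on $\theta$.

Fix a rule and replace $\theta$ by $\theta+tv$. If the first action is $a_h$, the total reward falls by at most $t\sum_{i>h}\lambda_i$. For any other first action it falls by at least $t\lambda_h$. Maximizing over rules gives
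\begin{align*}
Q_h^{\theta+tv}(s_h,y_h,a_h)&\ge Q_h^\theta(s_h,y_h,a_h)-\kappa t\sum_{i>h}\lambda_i,\\
Q_h^{\theta+tv}(s_h,y_h,a)&\le Q_h^\theta(s_h,y_h,a)-\underline\kappa t\lambda_h\qquad(a\ne a_h).
\end{align*}
Subtracting and minimizing over $h$ proves \eqref{eq:dir}. The same representation shows that $\adv$ is continuous in $(\xi,\theta)$.

\emph{Step 2: the null set.} Let $F(\theta)=\mu\{\xi:\adv(\xi,\theta)\ge0\}$. This is a Borel function. By \eqref{eq:dir} it is nondecreasing along every line in direction $v$. Consider the Borel sets
\begin{align*}
\mathcal N_1&=\Big\{\theta\in\Theta:\limsup_{n\to\infty}\,n\big[F(\theta+v/n)-F(\theta-v/n)\big]=\infty\Big\},\\
\mathcal N_2&=\big\{\theta\in\Theta:F(\theta)=0<F(\theta+v/n)\text{ for all large }n\big\}.
\end{align*}
A monotone function has a finite derivative almost everywhere, so $\mathcal N_1$ meets each such line in a null set. The set $\mathcal N_2$ meets each such line in at most one point. By Fubini's theorem both sets are Lebesgue-null.

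\emph{Step 3: regularity.} Let $\theta\notin\mathcal N_1\cup\mathcal N_2$ and let $\epsilon>0$ be small. If $|\adv(\xi,\theta)|\le\epsilon$, then \eqref{eq:dir} gives $\adv(\xi,\theta-2\epsilon v)<0\le\adv(\xi,\theta+2\epsilon v)$. Hence
\[
\mu\big(|\adv(\cdot,\theta)|\le\epsilon\big)\le F(\theta+2\epsilon v)-F(\theta-2\epsilon v).
\]
The right side is $\calO(\epsilon)$, because $F$ is monotone along $v$ and $\theta\notin\mathcal N_1$. Since $\mu$ has mass at most $1$, (R1) holds for all $\epsilon$ with a large enough $M$. In particular $\mu(\adv(\cdot,\theta)=0)=0$.

If $F(\theta)>0$, the first alternative of (R2) follows. If $F(\theta)=0$, then $\theta\notin\mathcal N_2$ gives $F(\theta+\gamma v)=0$ for some $\gamma>0$. By \eqref{eq:dir}, $\mu(\adv(\cdot,\theta)\ge-\gamma)=0$, which is the second alternative. \qed

\subsection{Proof of Proposition \ref{prop:self}}

Call a path \emph{used} if $\mu_\omega(\adv_\omega>0)>0$, and choose $q>0$ below all these finitely many masses. The event $0<G\le\epsilon$ implies $|\adv_\omega|\le\epsilon$. So (R1) gives, for each path $\omega$,
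\begin{equation}\label{eq:pathmargin}
\PP^\pi_s(\omega,\ 0<G\le\epsilon)\le M\epsilon .
\end{equation}
Let $M'=M(SA)^H$. We distinguish two cases.

\emph{Case 1: $\PP_s^\pi(G>0)>q/2$.} Summing \eqref{eq:pathmargin} over paths gives $\PP_s^\pi(G>q/(4M'))\ge q/4$. Thus $\E_s^\pi G\ge g_0:=q^2/(16M')$. The claim follows from $b\le g_0/2+b^2/(2g_0)$.

\emph{Case 2: $\PP_s^\pi(G>0)\le q/2$.} Let $\pi^\circ\in\Pi$ take the action of $\pi$ where that action has zero gap, and an optimal action elsewhere. Since $\pi^\circ$ is greedy for $Q^*$, it chooses the actions of $\omega$ whenever $\adv_\omega>0$. So $\PP_s^{\pi^\circ}(\omega)\ge q$ for each used path starting at $s$. The two policies can be coupled to give the same trajectory unless $G>0$ under $\pi$. Therefore $\PP_s^\pi(\omega)\ge q/2$ for these paths.

Now use
\[
b\,\one\{G>0\}\le G/2+b\,\one\{0<G\le2b\}.
\]
By \eqref{eq:pathmargin}, a used path starting at $s$ contributes at most
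\[
2Mb(\omega)^2\le\frac{4M}q\,\PP_s^\pi(\omega)\,b(\omega)^2
\]
to the mean of the last term. On a path that is not used, (R2) gives $G\ge\gamma$ almost surely, so the last term is at most $2b^2/\gamma$. Summing over paths proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:conc}}

We drop the index $x$, and treat $P,\hat P,\sigma,\hat\sigma$ as acting on functions of $(s',r)$. Let $a=(t+\log(18n))/n$. Then $u\ge c_0a/5$. We may assume $a\le1$, since otherwise $u\ge2$ once $c_0\ge10$. Put
\[
f_y(s',r)=(V-V')(s',y+r),\qquad\psi_y(s',r)=(V+V')(s',y+r).
\]
By monotonicity, $|f_y-f_{y'}|\le|\psi_y-\psi_{y'}|$ pointwise.

The map $y\mapsto P\psi_y\in[0,2]$ is nondecreasing. The value of $\lfloor nP\psi_y\rfloor$ therefore divides $[0,\infty)$ into at most $2n+1$ intervals, some possibly single points. For each interval $I$, choose $y_I\in I$ and let
\[
f_I=f_{y_I},\qquad\chi_I=\sup_{y\in I}\psi_y-\inf_{y\in I}\psi_y\in[0,2].
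\]
Then $|f_y-f_I|\le\chi_I$ for $y\in I$. Monotone convergence gives $P\chi_I\le1/n\le a$.

Apply Bernstein's inequality to the at most $9n$ functions $f_I$, $(f_I-Pf_I)^2$ and $\chi_I$, all bounded by $4$. With probability at least $1-18ne^{-na}=1-e^{-t}$, each such function $\varphi$ satisfies
\begin{equation}\label{eq:bern}
|(\hat P-P)\varphi|\le\sigma(\varphi)\sqrt{2a}+Ca .
\end{equation}
When $\varphi\ge0$ we have $\sigma(\varphi)^2\le4P\varphi$, so the right side is at most $\frac12P\varphi+Ca$. On this event, therefore, $\hat P\chi_I\le Ca$. Also $((\hat P-P)f_I)^2\le Ca$, and the identity
\[
\hat\sigma(f_I)^2=\hat P(f_I-Pf_I)^2-\big((\hat P-P)f_I\big)^2
\]
gives $|\hat\sigma(f_I)^2-\sigma(f_I)^2|\le\frac12\sigma(f_I)^2+Ca$.

For $y\in I$, the function $f_y-f_I$ has $L^1$ norm at most $Ca$ and $L^2$ norm at most $C\sqrt a$, under both $P$ and $\hat P$. Replacing $f_I$ by $f_y$ thus changes both means by at most $Ca$, and both standard deviations by at most $C\sqrt a$. Consequently, for all $y\ge0$,
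\[
\hat\sigma(f_y)\le2\sigma(f_y)+C\sqrt a,\qquad\sigma(f_y)\le2\hat\sigma(f_y)+C\sqrt a,
\]
and by \eqref{eq:bern},
\[
|(\hat P-P)f_y|\le C\big(\hat\sigma(f_y)\sqrt a+a\big).
\]
Since $u\ge c_0a/5$, these inequalities imply $u$-accuracy when $c_0$ is a large enough absolute constant. \qed

\end{document}
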